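\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,stmaryrd,enumerate,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}

\newcommand{\Prop}{\mathtt{Prop}}
\newcommand{\Set}{\mathtt{Set}}
\newcommand{\Type}{\mathtt{Type}}
\newcommand{\cic}{\ensuremath{\mathsf{CIC}}}
\newcommand{\cicr}{\ensuremath{\mathsf{CIC}_{\mathsf{ref}}}}
\newcommand{\cicp}{\ensuremath{\mathsf{CIC}^{+}}}
\newcommand{\Cl}{\ensuremath{\mathsf{Cl}}}
\newcommand{\rel}[1]{\llbracket #1\rrbracket}
\newcommand{\kw}[1]{\mathtt{#1}}
\newcommand{\ty}{\mathsf{ty}}
\newcommand{\fn}{\mathsf{fn}}
\newcommand{\nd}{\mathsf{nd}}
\newcommand{\at}{\mathsf{at}}
\newcommand{\lam}{\mathsf{lam}}
\newcommand{\can}{\mathrm{can}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Tot}{\mathrm{Tot}}
\newcommand{\Gr}{\mathcal{G}}

\title{Second-Order Parametricity over $\Set$ as an Axiom of the
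Classical Calculus of Inductive Constructions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the Refined Calculus of Inductive Constructions, with its
restriction on strong elimination, remains consistent when one assumes
together excluded middle, extensionality, choice over informative types, and
the parametricity of \emph{every} inhabitant of a class of second-order
dependent types with quantifiers over $\Set$. The same holds for the ordinary
calculus with predicative $\Set$. Both calculi are taken with typed conversion
and eliminators, and the model uses inaccessible cardinals. If the restriction
is lifted, or if quantifiers range over $\Type$ or over $\Set\to\Set$, then
excluded middle and propositional extensionality yield closed terms that
provably violate their free theorems.
\end{abstract}

\section{Introduction}

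In the Calculus of Inductive Constructions (\cic), on which \textsf{Coq} is
based, proofs live in the sort $\Prop$ and are kept apart from programs. Users
rely on this separation when they reason classically about their programs. The
refinement \cicr{} of Keller and Lasson~\cite{KL,KLcsl} adds a second
separation, between a hierarchy $\Set_i$ of informative types and a hierarchy
$\Type_i$ of types without computational content. They prove an abstraction
theorem for it with relations in $\Prop$, building on~\cite{BJP}, at the price
of a restriction on strong elimination.

That theorem gives no information about an arbitrary
$f:\forall X.\,X\to X$. Nor does it cover terms that use excluded middle, which
is provably not parametric~\cite[\S5.4]{KLcsl}. Reynolds~\cite{Rey83} had asked
for more. In his semantics a polymorphic type \emph{is} the set of parametric
families, in classical mathematics, and the relation of a type at identity
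relations is equality (\emph{identity extension}). This is impossible for
impredicative polymorphism~\cite{Rey84}. As an axiom of type theory,
parametricity also conflicts with informative excluded middle and unrestricted
choice~\cite{Agda}, and with the excluded middle of univalent
foundations~\cite{BELS,CH}.

In this paper, we show that the sorts of \cicr{} allow Reynolds' semantics to
be postulated together with classical mathematics. Identity extension and the
existence of all parametric families are consistent with excluded middle in
$\Prop$, propositional and functional extensionality, and choice over
informative types (Theorem~\ref{thm:main}). The axioms cover the types of
predicative system F of every rank, with data types, small families indexed by
data, and logical specifications about data. No construct is added to the type
theory, and casts along equalities of types stay available. The result applies
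to \cic{} too, for quantifiers over $\Set$. It is relative to ZFC with
infinitely many inaccessible cardinals, and concerns the presentation of the
calculi given in Section~\ref{sec:calculus}.

We then show that the restriction on strong elimination cannot be dropped.
Without it, excluded middle and propositional extensionality give a closed term
of a pure system F type whose free theorem is refutable
(Theorem~\ref{thm:strong}). In \cic, this term refutes parametricity for
quantifiers over $\Type$. Excluded middle alone refutes it for quantifiers over
$\Set\to\Set$ (Theorem~\ref{thm:kinds}).

Identity extension was made an axiom of a logic for system F by Plotkin and
Abadi~\cite{PA}. For dependent types, the closest work is the reflexive graph
model of Atkey, Ghani and Johann~\cite{AGJ}, from which we take the idea that
informative types are discrete graphs. Other accounts of internal parametricity
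use realizability~\cite{KD}, modalities~\cite{ND,Ab}, an interval~\cite{CH}, or
Lord's axiom on a universe (see~\cite[\S3.3]{Ab26}). It is known that
propositions stripped of their structure can be classical in such
settings~\cite[\S11.4]{CH},~\cite{Sh}. The difficulty in \cic{} is that equality
of types is one of these classical propositions and can also be eliminated
into programs. In a graph model this forbids parallel edges in the universe,
whereas the universe of~\cite{AGJ} has an edge from $X$ to $X'$ for every
relation between them. We attach just one relation to each pair of types, and
recover the others by passing to isomorphic copies, using an extension property
like that of Rado's graph~\cite{Rado}. To our knowledge, the consistency
statement and the two counterexamples are new.

\section{\cicp: a Common Extension of \cic{} and \cicr}\label{sec:calculus}

The sorts are $\Prop$, $\Set_i$ and $\Type_{i+1}$ for $i\in\mathbb N$. As in
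\cicr, we have $\Prop:\Type_1$ and $\Set_i,\Type_i:\Type_{i+1}$. A product with
codomain in $\Prop$ is in $\Prop$. Any other product belongs to the hierarchy of
its codomain, at the maximum of the two levels, where $\Prop$ has level $0$.
Subtyping is covariant in codomains and is generated by
\[
\Prop<:\Set_0,\qquad \Set_i<:\Set_{i+1},\qquad
\Set_{i+1}<:\Type_{i+1}<:\Type_{i+2}.
\]
As is customary for set-theoretic models, conversion is a typed
judgement~\cite{LW,TS}, here for $\beta\eta\iota$, and recursion is given by
eliminators~\cite{TS}.

An inductive definition $I$ has uniform parameters, indices, an arbitrary sort,
and constructors
\[
c_j:\forall(\vec a:\vec A_j).\;
(\forall\vec z:\vec Z_{j1}.\,I\,\vec r_{j1})\to\dots\to
(\forall\vec z:\vec Z_{jn_j}.\,I\,\vec r_{jn_j})\to I\,\vec t_j,
\]
where $I$ occurs only as displayed. Unless $I$ is in $\Prop$, the levels of the
$\vec A_j$ and $\vec Z_{jk}$ are at most that of $I$. The definition is
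\emph{small} if all the $\vec A_j$ have sort $\Prop$ or $\Set$. The eliminator
takes a motive $Q$ and branches $b_j$. Each branch receives the arguments of
$c_j$ and the recursive results. The sort of the motive is subject to two
restrictions.
\begin{itemize}
\item If $I$ is in some $\Set_i$ and is not small, it is $\Prop$ or some
$\Set_k$. This is the restriction $\vdash_*$ of~\cite{KL}.
\item If $I$ is in $\Prop$, it is $\Prop$, unless $I$ is a \emph{singleton}: it
has at most one constructor, and each of the arguments $\vec a$ is a proof or is
one of the indices $\vec t$.
\end{itemize}
Thus accessibility predicates eliminate into every sort. So does equality, at
every type, and $e:X=Y$ gives $\kw{cast}\,e:X\to Y$.

In this presentation, \cicr{} with $\vdash_*$ is a subsystem of \cicp. So is
\cic{} with all its strong eliminations, if we read $\Set$ as $\Set_0$, because
an inductive definition in $\Set_0$ is always small.

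\begin{dfn}[Classical axioms]
\Cl{} consists of excluded middle $\forall P:\Prop.\,P\vee\neg P$,
propositional extensionality, functional extensionality, and the choice scheme
\[
(\forall x:A.\,\exists y:B\,x.\,R\,x\,y)\to
\exists f:(\forall x:A.\,B\,x).\,\forall x.\,R\,x\,(f\,x)
\]
for $A:\Set_i$ and $B$ of any sort.
\end{dfn}

Propositional extensionality implies proof irrelevance, since a provable
proposition is then equal to $\kw{True}$.

\section{Parametricity}\label{sec:param}

A \emph{data type} is an inductive definition $D\,\vec X:\Set_i$ with parameters
$\vec X:\Set_i$ and no indices, in which the type of each constructor argument
is some $X_k$ or $D\,\vec X$. Booleans, integers, sums, lists and binary trees
are examples. We write $\Sigma$ for the small inductive type of dependent pairs
in $\Set_i$.

\begin{dfn}[Reynolds types]
The \emph{Reynolds types} are the well-typed terms of the grammar
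\[
\begin{array}{rcl}
A,B,C&:=&F\,u\;\mid\;P\,u\;\mid\;u=_A v\;\mid\;D\,\vec A\;\mid\;
\Sigma x:A.B\;\mid\;\forall x:A.B\\
&\mid&\forall F:A\to\Set_i.\,B\;\mid\;\forall P:A\to\Prop.\,B
\end{array}
\]
in a context $\Delta$ of declarations $x:A$, $F:A\to\Set_i$ and $P:A\to\Prop$.
Here $u$ and $v$ are arbitrary terms of $\cicp+\Cl$. In $F:A\to\Set_i$ we
require $A:\Set_i$. The index type may also be absent, which gives ordinary type
variables $X:\Set_i$.
\end{dfn}

Every Reynolds type has sort $\Set_j$ for some $j$. Taking
$\kw{true}=\kw{false}$ for falsity, all classical connectives are available.

\begin{dfn}[Parametricity relation]
Let $\Delta'$ be a primed copy of $\Delta$, and take for each $F:A\to\Set_i$ a
variable $F_R:\forall x\,x'.\,F\,x\to F'\,x'\to\Prop$. The relation
$\rel C:C\to C'\to\Prop$ is given by
\begin{align*}
\rel{F\,u}\,y\,y'&=F_R\,u\,u'\,y\,y'\\
\rel{P\,u}\,p\,p'=\rel{u=_Av}\,p\,p'&=\kw{True}\\
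\rel{\Sigma x:A.B}\,(x,y)\,(x',y')&=\rel A\,x\,x'\wedge\rel B\,y\,y'\\
\rel{\forall x:A.B}\,f\,f'&=\forall x\,x'.\,\rel A\,x\,x'\to
  \rel B\,(f\,x)\,(f'\,x')\\
\rel{\forall F:A\to\Set_i.B}\,f\,f'&=\forall F\,F'\,F_R.\,
  (\forall x\,x'\,y\,y'.\,F_R\,x\,x'\,y\,y'\to\rel A\,x\,x')\to
  \rel B\,(f\,F)\,(f'\,F')\\
\rel{\forall P:A\to\Prop.B}\,f\,f'&=\forall P\,P'.\,\rel B\,(f\,P)\,(f'\,P').
\end{align*}
The inductive relation $\rel{D\,\vec A}$ holds between values of the same shape
whose components are related by the $\rel{A_k}$. For $X:\Set_i$, the indices and
the premise on $X_R$ are omitted.
\end{dfn}

On system F types with data types, this is the relation of~\cite{KL}. We depart
from it by asking nothing of proofs, since their relation on proofs is
incompatible with excluded middle.

Write $\rel C^\Delta$ for $\rel C$ with $\Delta'$ replaced by $\Delta$ and with
$F_R\,x\,x'\,y\,y'$ replaced by $(x,y)=(x',y')$ for each $F$ in $\Delta$.

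\begin{dfn}[Reynolds' axioms]
For all Reynolds types $C$ and $\forall X:\Set_i.B$ in a context $\Delta$,
\emph{identity extension} and \emph{parametric comprehension} are the
propositions
\begin{align*}
&\forall\Delta.\,\forall c\,d:C.\;\rel C^\Delta\,c\,d\leftrightarrow c=d,
\tag{IE}\\
&\forall\Delta.\,\forall\Phi:(\forall X.\,B\to\Prop).\;
(\forall X.\,\exists b.\,\Phi\,X\,b)\to\\
&\qquad(\forall X\,X'\,X_R\,b\,b'.\,\Phi\,X\,b\to\Phi\,X'\,b'\to
\rel B^\Delta\,b\,b')\to
\exists f:(\forall X.B).\,\forall X.\,\Phi\,X\,(f\,X).\tag{PC}
\end{align*}
\end{dfn}

Together they say that $\forall X.B$ consists exactly of the parametric
families. For closed $C$, (IE) gives $\forall c:C.\,\rel C\,c\,c$.

\begin{thm}[Consistency]\label{thm:main}
Assume ZFC with infinitely many inaccessible cardinals. Then
$\cicp+\Cl+\mathrm{IE}+\mathrm{PC}$ is consistent. Moreover, every sentence of
higher-order arithmetic that it proves is a theorem of ZFC with finitely many
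inaccessible cardinals.
\end{thm}

Here higher-order arithmetic quantifies over the simple types built from
$\kw{nat}$ and over predicates on them. The next two sections prove the theorem.

\section{The Model}\label{sec:model}

Let $\kappa_0<\kappa_1<\dots$ be inaccessible. We define one relation $\sim$ on
all sets, without reference to types, and interpret each term by a function
that preserves it. Since $\sim$ ignores types, casts preserve it too.

Put $\star=\emptyset$, and distinguish four further shapes of sets by tags:
\[
\ty(E)=(0,E),\qquad\fn(f)=(1,f),\qquad\nd(\Gr,e)=(2,(\Gr,e)),\qquad
\at(S)=(3,S).
\]
We call them \emph{types}, \emph{functions}, \emph{nodes} and \emph{atoms}. Here
$E$, $e$, $S$ are arbitrary, $f$ is a function and $\Gr$ is a grammar, in the
following sense. A \emph{label} is a pair $(j,\vec a)$ of an integer and a finite
sequence of sets. A \emph{grammar} is a set of triples $(\ell,f,e)$, where $\ell$
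is a label and $f$ is a function on a set of labels. Such a triple says that $e$
is built by $\ell$ from the $f(p)$.

\begin{dfn}[Global relation]\label{def:sim}
We have $v\sim w$ in exactly the following cases:
\begin{enumerate}[(i)]
\item $v=\star$ or $w=\star$;
\item $v$ and $w$ are types;
\item $v=\fn(f)$, $w=\fn(g)$, and $f(x)\sim g(y)$ for all $x\sim y$ in the
respective domains;
\item $v=\nd(\Gr,e)$, $w=\nd(\Gr',e')$ and $(e,e')\in L(\Gr,\Gr')$. Here
$L(\Gr,\Gr')$ is the least relation $L$ such that $d\,L\,d'$ whenever
$(\ell,f,d)\in\Gr$, $(m,g,d')\in\Gr'$, $\ell\sim m$, and $f(p)\,L\,g(q)$ for all
$p\sim q$;
\item one of $v,w$ is an atom $\at(S)$, and the other is equal to it or belongs
to $S$.
\end{enumerate}
Sequences are compared componentwise, and two labels are related when they have
the same integer and related sequences.
\end{dfn}

This is a recursion on the maximum of the ranks of $v$ and $w$, and $\sim$ is
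symmetric. Clause (ii) makes types carry no information, as in realizability
models of universes~\cite{Luo}. Atoms are used only in Lemma~\ref{lem:twins}.

We use a variant of Aczel's encoding of functions~\cite{Aczel}. Let
$\lam(f)=\star$ if all values of $f$ are $\star$, and $\lam(f)=\fn(f)$ otherwise.
Let $v\cdot x=f(x)$ if $v=\fn(f)$ and $f(x)$ is defined, and $v\cdot x=\star$
otherwise. Then $\lam(f)\cdot x=f(x)$ on the domain of $f$, and by (i) and (iii)
\begin{equation}\label{eq:fun}
\lam(f)\sim\lam(g)\iff f(x)\sim g(y)\text{ for all }x\sim y
\text{ in the respective domains.}
\end{equation}

A \emph{carrier} is a set $E$ with $x\sim x$ for all $x\in E$. It is
\emph{discrete} if $\sim$ is equality on $E$. The sort $\Type_i$ denotes
$\ty\{\ty(E)\mid E\in V_{\kappa_i}\text{ a carrier}\}$. The sort $\Set_i$ is
interpreted in the same way with discrete carriers, and $\Prop$ with the two
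carriers $\emptyset$ and $\{\star\}$. For an assignment $\rho$ of sets to
variables, write $M[\rho]$ for the value of $M$. Write $A_\rho=E$ if
$A[\rho]=\ty(E)$, and $A_\rho=\emptyset$ if $A[\rho]$ is not a type. We put
\begin{gather*}
x[\rho]=\rho(x),\qquad(M\,N)[\rho]=M[\rho]\cdot N[\rho],\qquad
(\lambda x:A.M)[\rho]=\lam(a\in A_\rho\mapsto M[\rho,a]),\\
(\forall x:A.B)[\rho]=\ty\Bigl\{\lam(f)\Bigm|
f\in\textstyle\prod_{a\in A_\rho}B_{\rho,a},\ \lam(f)\sim\lam(f)\Bigr\}.
\end{gather*}
This interpretation commutes with substitution. An \emph{environment} of $\Gamma$
is a $\rho$ with $\rho(x)\in A_\rho$ for each $x:A$ in $\Gamma$.

\begin{lem}[Soundness]\label{lem:sound}
The constants of $\cicp+\Cl$ can be interpreted so that the following holds. Let
$\Gamma\vdash M:A$, and let $\rho,\sigma$ be environments of $\Gamma$. Then
$A_\rho$ is a carrier containing $M[\rho]$, and $\rho\sim\sigma$ implies
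$M[\rho]\sim M[\sigma]$. Convertible terms have equal values, and subtyping is
inclusion of carriers.
\end{lem}

\begin{proof}
We use induction on derivations, including those of the inductive definitions.
Environments satisfy $\rho\sim\rho$.

\emph{Sorts and products.} For terms that denote types, preservation of $\sim$ is
clause (ii). Abstraction and application follow from~\eqref{eq:fun}, and the
equations $\beta$ and $\eta$ from $\lam(f)\cdot x=f(x)$. Levels are respected by
inaccessibility. A product of subsets of $\{\star\}$ is a subset of $\{\star\}$. A
product of discrete carriers over any carrier is discrete: $\lam(f)\sim\lam(g)$
and $a\sim a$ give $f(a)=g(a)$. The subtyping rules are inclusions.

By~\eqref{eq:fun}, to interpret a constant of type $\forall\vec x:\vec A.\,B$ it
suffices to give a function of $\vec x$ with values in $B_{\vec x}$ that sends
related sequences to related values. We curry such functions silently.

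\emph{Trees.} Fix an inductive definition $I$ and values $\theta$ of its
parameters. Its labels are the $\ell=(j,\vec a)$ with $\vec a$ in $\vec A_j$. The
\emph{positions} of $\ell$ are the $p=(k,\vec z)$ with $\vec z$ in $\vec Z_{jk}$.
All of these are related to themselves. The terms $\vec t_j$ and $\vec r_{jk}$
give an index to $\ell$ and to each of its positions. \emph{Trees} are generated
inductively as pairs $(\ell,f)$, where $f$ maps each position of $\ell$ to a tree
with the index of that position. The index of $(\ell,f)$ is that of $\ell$. The
trees form a set, which is in $V_{\kappa_i}$ if $I$ is in $\Set_i$ or $\Type_i$.

\emph{Inductive types outside $\Prop$.} Call $I$ \emph{collapsed} if it is in some
$\Set_i$ and is not small. Let $\approx$ be the least relation on trees closed
under the following rules, where $f\approx g$ means that $f(p)\approx g(q)$ for
all $p\sim q$.
\begin{itemize}
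\item[(T1)] If $\ell\sim m$, $f\approx f$, $g\approx g$ and $f\approx g$, then
$(\ell,f)\approx(m,g)$.
\item[(T2)] For collapsed $I$ only: if $t\approx t'\approx t''$, and $t'$ has the
index of $t$ or of $t''$, then $t\approx t''$.
\end{itemize}
By rule induction, $\approx$ is symmetric and $(\ell,f)\approx t'$ implies
$f\approx f$. Call $t=(\ell,f)$ \emph{valid} if $f\approx f$, or equivalently if
$t\approx t$. Its subtrees are then valid. For valid $t$, let $[t]$ be the set of
all $t'\approx t$ with the index of $t$ if $I$ is collapsed, and $\{t\}$ otherwise.
These classes partition the valid trees, and $t\approx t'$ depends only on $[t]$
and $[t']$; in the collapsed case this is (T2). Put
\[
\Gr=\{(\ell,\;p\mapsto[f(p)],\;[(\ell,f)])\mid(\ell,f)\text{ valid}\},\qquad
\hat t=\nd(\Gr,[t]).
\]
Then $\hat t\sim\hat t'$ if and only if $t\approx t'$. Indeed, by (T1) the relation
$\approx$ on classes is closed under the rule defining $L(\Gr,\Gr)$. The converse
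is an induction on $\approx$, in which (T2) produces no new pair of classes.

The carrier of $I$ at an index consists of the $\hat t$ with $t$ valid of that
index. If $I$ is collapsed, it is discrete by construction. It is also discrete
if $I$ is small. In that case let $(\ell,f)\approx(m,g)$. Discreteness of the
successive types $\vec A_j$ gives $\ell=m$, and $f(p)\approx g(p)$ gives $f=g$ by
induction on trees.

A constructor receives a label $\ell$ and a $\sim$-preserving family of values
indexed by the positions of $\ell$. Choose trees $f(p)$ representing these
values. Then $f\approx f$, and we return $\widehat{(\ell,f)}$. The choice is unique
unless $I$ is collapsed, and then two choices give the same class by (T1).
Constructors preserve $\sim$, even between different parameters, by clause (iv).
If $I$ is not collapsed, each class comes from a single triple of $\Gr$, so that
\begin{equation}\label{eq:inv}
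\text{two values of $I$ are related iff they have the same constructor and
related arguments.}
\end{equation}

Given a motive $Q$ and branches $\vec b$, define $h$ by recursion on all trees:
\[
h((j,\vec a),f)=b_j\cdot\vec a\cdot(p\mapsto\widehat{f(p)})\cdot(h\circ f),
\]
where $\hat t=\star$ for invalid $t$. Write $Q_t$ for the carrier of $Q$ at the
index of $t$ and $\hat t$. We claim that $t\approx t'$ implies $h(t)\in Q_t$,
$h(t')\in Q_{t'}$ and $h(t)\sim h(t')$. In case (T1), the induction hypotheses for
$f\approx f$ and $g\approx g$ show that the arguments of $b_j$ lie in the required
carriers. Those for $f\approx g$ show that the arguments are related, and we use
$b_j\sim b_j$. In case (T2), say that $t$ and $t'$ have the same index. Then
$\hat t=\hat t'$, so $Q_t=Q_{t'}$. \emph{This carrier is discrete, by the restriction
on strong elimination.} Hence $h(t)=h(t')\sim h(t'')$, and the claim follows.

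The last argument also shows that $h(t)$ depends only on $[t]$. So $h$ defines the
eliminator, and the $\iota$-rule holds. Finally, let $h,h'$ come from related data
$(\theta,Q,\vec b)$ and $(\theta',Q',\vec b')$, with grammars $\Gr,\Gr'$. Since
$b_j\sim b'_j$, the pairs $(e,e')\in L(\Gr,\Gr')$ with $h(e)\sim h'(e')$ are closed
under the rule defining $L(\Gr,\Gr')$. Thus the eliminator preserves $\sim$.

\emph{Inductive types in $\Prop$.} The carrier at an index is $\{\star\}$ if some
tree has that index, and is empty otherwise. Constructors and eliminators into
$\Prop$ denote $\star$; the latter are justified by induction on trees. Let $I$ be a
singleton. The index then determines the label, and related indices give related
labels. In particular there is at most one tree with a given index. Define $h$ as
above, with $\star$ for each $\widehat{f(p)}$. We claim that, for related data and
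trees $t,t'$ with related indices, $h(t)$ and $h'(t')$ lie in the required carriers
and are related. We use induction on the maximum of the two heights, for all data
at once. The labels of $t,t'$ are related. So related positions have related
indices, by soundness for the terms $\vec r_{jk}$. The induction hypothesis
therefore applies to subtrees at related positions, whether both are in $t$, both
in $t'$, or one in each. We conclude as in case (T1).

\emph{Classical axioms.} The connectives, the quantifiers and equality have their
set-theoretic meaning on carriers. By (ii), every subset of a carrier is a
predicate. Excluded middle and both extensionality axioms follow. On a discrete
carrier, every dependent function into carriers preserves $\sim$, so the choice
scheme follows from choice in ZFC.
\end{proof}

\section{Identity Extension}\label{sec:ie}

Let $E\in V_{\kappa_i}$ be a discrete carrier. A \emph{family} over $E$ is any
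function $F$ from $E$ to the discrete carriers in $V_{\kappa_i}$. By (ii) and
\eqref{eq:fun}, the families over $A_\rho$ represent exactly the values of type
$A\to\Set_i$, and any two families are related. The same holds for predicates. An
absent index type is treated as $\{\star\}$. Put
\[
\Tot\,F=\{(a,y)\mid a\in E,\ y\in F(a)\},\qquad
\can(F,F')=\{((a,y),(a',y'))\mid a\sim a',\ y\sim y'\}
\subseteq\Tot\,F\times\Tot\,F'.
\]
A relation between $\Tot\,F$ and $\Tot\,F'$ \emph{lies over} a relation $S$ if the
indices of related pairs are related by $S$. We write $R;S$ for composition from
left to right.

The model offers only the relation $\can(F,F')$ between two families, while
Reynolds quantifies over all relations. The next lemma closes this gap.

\begin{lem}[Copies]\label{lem:twins}
Let $F,F'$ be families over $E,E'$, and let $R\subseteq\Tot\,F\times\Tot\,F'$ lie
over $\sim$. There are families $G,G'$ over $E,E'$ such that $\gamma=\can(F,G)$ and
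$\gamma'=\can(F',G')$ are bijections and
\[
\gamma\,;\,\can(G,G')\,;\,\gamma'^{-1}=R .
\]
\end{lem}

\begin{proof}
By regularity, all the $F(a)$ and $F'(a')$ are included in one $V_\alpha$ with
$\alpha<\kappa_i$. Choose pairwise distinct ordinals $\mu_p,\nu_q$ in
$[\alpha,\kappa_i)$, for $p=(a,y)\in\Tot\,F$ and $q=(a',y')\in\Tot\,F'$. Put
\[
k_p=\at\{y,\mu_p\},\qquad
k'_q=\at\bigl(\{y',\nu_q\}\cup\{k_p\mid p\,R\,q\}\bigr),
\]
and let $G(a)=\{k_{(a,y)}\mid y\in F(a)\}$ and
$G'(a')=\{k'_{(a',y')}\mid y'\in F'(a')\}$. These sets are in $V_{\kappa_i}$.

The ordinals make the new atoms pairwise distinct and of rank above $\alpha$, and no
ordinal is an atom. So two distinct new atoms are related exactly when they are
$k_p$ and $k'_q$ with $p\,R\,q$. In particular the $G(a)$ and $G'(a')$ are discrete.

Let $y,z\in F(a)$. By its rank, $z$ is neither $k_{(a,y)}$ nor an atom $\at(S)$ with
$k_{(a,y)}\in S$. Hence $z\sim k_{(a,y)}$ if and only if $z=y$ or $z=\star$. In the
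second case $z\sim y$, so again $z=y$. As $E$ is discrete, $\gamma$ is the bijection
$(a,y)\mapsto(a,k_{(a,y)})$. The same argument applies to $\gamma'$. The equation
follows because $R$ lies over $\sim$.
\end{proof}

Let $\rho,\sigma$ be environments of $\Delta$. Let $R$ give a relation
$R_F\subseteq\Tot\,\rho(F)\times\Tot\,\sigma(F)$ for each $F:A\to\Set_i$ in $\Delta$.
Write $C^R\subseteq C_\rho\times C_\sigma$ for the relation that $\rel C$ then
denotes. We call $R:\rho\to\sigma$ a \emph{link} if $\rho(x)\,A^R\,\sigma(x)$ for
each $x:A$ in $\Delta$, and $R_F$ lies over $A^R$ for each $F:A\to\Set_i$. A link
$\beta$ is an \emph{isomorphism} if each $\beta_F$ is a bijection and, for each
$P:A\to\Prop$, the predicates $\rho(P)$ and $\sigma(P)$ agree on elements related by
$A^\beta$. When $\rho\sim\sigma$, we write $\can$ for the choice
$R_F=\can(\rho(F),\sigma(F))$.

\begin{lem}[Transport]\label{lem:transport}
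Let $C$ be a Reynolds type in $\Delta$.
\begin{enumerate}[(a)]
\item If $\rho\sim\sigma$, then $C^{\can}$ is the restriction of $\sim$ to
$C_\rho\times C_\sigma$.
\item If $\beta:\rho\to\sigma$ is an isomorphism, then $C^\beta$ is a bijection.
\item If moreover $R:\sigma\to\tau$ is a link and $c\,C^\beta\,d$, then
$c\,C^{\beta;R}\,e\iff d\,C^R\,e$ for all $e\in C_\tau$.
\end{enumerate}
\end{lem}

\begin{proof}
Define a weight that ignores embedded terms. Put $w(u=_Av)=1+w(A)$, and
$w(F\,u)=w(P\,u)=1+w(A)$ where $A$ is the index type. Put
$w(D\,\vec A)=1+\sum_k w(A_k)$. Each of the four binders has weight $1+w(A)+w(B)$. An
absent type has weight $0$. We use lexicographic induction on
$(w(\forall\Delta.C),w(C))$.

The induction hypothesis covers the immediate components of $C$ in their contexts,
and the type $A$ of each declaration of $\Delta$. The latter shows that $\can$ and
$\beta;R$ are links. It also shows that $\can:\rho\to\rho$, whose relations are
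identities by discreteness, is an isomorphism. We call it $\id$. Reversing a link
reverses $C^R$. So (c) also lets us compose with an isomorphism on the right.

\emph{Cases $F\,u$, $P\,u$ and $u=_Av$.} For $F\,u$, item (a) holds because
$u[\rho]\sim u[\sigma]$, and (c) because $\beta_F$ is a function. For propositions
the relations are total, which gives (a) and (c).

For (b), let $u:A$ be any term in $\Delta$. The value of $\lambda\Delta.u$ is related
to itself by Lemma~\ref{lem:sound}. The closed Reynolds type $\forall\Delta.A$ is
lighter than $\forall\Delta.C$. By (a) for that type, this value is related to itself
by $\rel{\forall\Delta.A}$. Instantiating with the link $\beta$ gives
$u[\rho]\,A^\beta\,u[\sigma]$. Also $A^\beta$ is a bijection, by induction. Hence
$\beta_F$ restricts to a bijection between the fibers at $u[\rho]$ and $u[\sigma]$.
Likewise $P\,u$ and $u=_Av$ each have the same truth value in $\rho$ and in $\sigma$.

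\emph{Cases $D\,\vec A$ and $\Sigma x:A.B$.} Item (a) follows from~\eqref{eq:inv}.
Items (b) and (c) hold component by component. For $\Sigma$, note that $\beta$ is an
isomorphism $(\rho,a)\to(\sigma,b)$ whenever $a\,A^\beta\,b$.

\emph{Case $\forall x:A.B$.} Item (a) follows from~\eqref{eq:fun}. Since $A_\rho$ and
$A_\sigma$ are discrete, $C_\rho$ and $C_\sigma$ contain all dependent functions. Now
$f\,C^\beta\,g$ says that $g\cdot A^\beta(a)=B^\beta(f\cdot a)$ for all $a$, which
defines a bijection. For (c), change variables along $A^\beta$ and apply (c) to $A$
and to $B$.

\emph{Case $\forall F:A\to\Set_i.B$.} We write $(R,S)$ for the link $R$ extended by a
relation $S$ for the bound variable.

(a) If $f\,C^{\can}\,g$, take the relation $\can(F,F')$ between any two families. By
(a) for $B$ we get $f\cdot F\sim g\cdot F'$, so $f\sim g$.

Conversely, let $f\sim g$. Let $S$ be a relation between $F$ and $F'$ over $A^{\can}$,
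which is $\sim$ by induction. Take $G,G',\gamma,\gamma'$ from Lemma~\ref{lem:twins}.
From $f\sim f$, $f\sim g$ and $g\sim g$, item (a) for $B$ gives
\[
f\cdot F\;\;B^{(\id,\gamma)}\;\;f\cdot G\;\;B^{(\can,\can(G,G'))}\;\;
g\cdot G'\;\;B^{(\id,\gamma'^{-1})}\;\;g\cdot F'.
\]
The outer links are isomorphisms. Applying (c) for $B$ on both sides yields
$f\cdot F\;B^{(\can,S)}\;g\cdot F'$, as required.

(b) For $F$ over $A_\rho$, let $F^*=F\circ(A^\beta)^{-1}$ and
$\delta_F(a,y)=(A^\beta(a),y)$. Then $F\mapsto F^*$ is a bijection onto the families
over $A_\sigma$, and $(\beta,\delta_F):(\rho,F)\to(\sigma,F^*)$ is an isomorphism. Let
$f\in C_\rho$. Any $g$ with $f\,C^\beta\,g$ must satisfy
\begin{equation}\label{eq:g}
g\cdot F^*=B^{(\beta,\delta_F)}(f\cdot F)\quad\text{for all }F.
\end{equation}
Define $g$ by this equation. Let $S$ be a relation between $F_1$ and $F_2$ over
equality. By $f\sim f$ and (a), just proved, we have
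$f\cdot F_1\;B^{(\id,S)}\;f\cdot F_2$. Item (c) for $B$, first on the right and then
on the left, gives
\[
f\cdot F_1\;\;B^{(\beta,\;S;\delta_{F_2})}\;\;g\cdot F_2^*,\qquad
g\cdot F_1^*\;\;B^{(\id,\;\delta_{F_1}^{-1};S;\delta_{F_2})}\;\;g\cdot F_2^*.
\]
For $S=\can(F_1,F_2)$, the second statement says $g\cdot F_1^*\sim g\cdot F_2^*$. Thus
$g\in C_\sigma$. As $S$ varies, $S;\delta_{F_2}$ ranges over all relations between $F_1$
and $F_2^*$ over $A^\beta$, so the first statement gives $f\,C^\beta\,g$. Hence $C^\beta$
is a function. So is its converse, by symmetry.

(c) Let $f\,C^\beta\,g$ and $e\in C_\tau$, and let $H$ be a family over $A_\tau$. By (c)
for $A$, the map $S\mapsto\delta_F;S$ is a bijection from the relations between $F^*$
and $H$ over $A^R$ to those between $F$ and $H$ over $A^{\beta;R}$. By~\eqref{eq:g} and
(c) for $B$,
\[
f\cdot F\;\;B^{(\beta;R,\;\delta_F;S)}\;\;e\cdot H\iff
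g\cdot F^*\;\;B^{(R,S)}\;\;e\cdot H.
\]
Quantifying over $F$, $H$ and $S$ gives the result.

\emph{Case $\forall P:A\to\Prop.B$.} Item (a) follows from~\eqref{eq:fun}, since any two
predicates are related. Let $P^*$ be the image of $P$ under $A^\beta$, so that
$\beta:(\rho,P)\to(\sigma,P^*)$ is an isomorphism. Given $f$, the only candidate for $g$
is $g\cdot P^*=B^\beta(f\cdot P)$. From $f\cdot P_1\;B^{\id}\;f\cdot P_2$, item (c) for $B$
gives $f\cdot P_1\;B^\beta\;g\cdot P_2^*$ and $g\cdot P_1^*\;B^{\id}\;g\cdot P_2^*$. So
$g\in C_\sigma$ and $f\,C^\beta\,g$, and (b) follows by symmetry. Item (c) follows from (c)
for $B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In an environment $\rho$, the relation $\rel C^\Delta$ denotes $C^{\id}$. By
Lemma~\ref{lem:transport}(a) this is $\sim$ on $C_\rho$, which is discrete. So (IE) is
true. For (PC), choose for each $X$ an element $f(X)$ satisfying $\Phi$. The second
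premise with $X_R=\can(X,X')$ gives $f(X)\sim f(X')$, by the same lemma. So $\lam(f)$ is a
witness. Lemma~\ref{lem:sound} thus extends to the new axioms, and $\kw{False}$ has an
empty carrier.

The carrier of $\kw{nat}$ is a copy of $\mathbb N$. Function spaces over discrete carriers
are full, and predicates are arbitrary subsets. So sentences of higher-order arithmetic
have their standard meaning. For a given derivation, the whole argument involves finitely
many sorts, and hence finitely many $\kappa_i$.
\end{proof}

\section{Necessity of the Restrictions}\label{sec:limits}

Two of our restrictions have immediate reasons. Choice with domain $\Set_0$ gives an
$f:\forall X:\Set_0.\,\kw{bool}$ that tests whether $X$ is inhabited, against (IE). If
Reynolds types could contain equations between types, $\kw{cast}$ would violate (IE).

The next two results are less expected, since the offending types contain no propositions
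and the axioms are used only to prove an equation. Breaking parametricity by comparing
types goes back to Girard's operator $J$~\cite{HM}. Here no program can make the
comparison, and it takes place in a proof.

\begin{thm}[Strong elimination]\label{thm:strong}
In \cicr{} with unrestricted strong elimination from $\Set$, excluded middle and
propositional extensionality, there is a closed term $t$ of type
\[
T=\forall Y:\Set_1.\,\bigl(\forall A:\Set_1.\,\forall K:\Set_2.\,
(\forall Z:\Set_1.\,Z\to(Z\to Y)\to K)\to K\bigr)\to Y
\]
such that $\neg\rel T\,t\,t$ is provable. The same holds in \cic{} with these two axioms,
with $\Type_i$ in place of $\Set_i$.
\end{thm}

\begin{proof}
Let $\kw{sig}\,Y:\Set_2$ have the constructor
$\kw{pack}:\forall Z:\Set_1.\,Z\to(Z\to Y)\to\kw{sig}\,Y$. Strong elimination gives the
projection $\kw{car}\,p:\Set_1$, and then $\kw{pt}\,p:\kw{car}\,p$ and
$\kw{obs}\,p:\kw{car}\,p\to Y$. Given arguments $Y$ and $g$ of $t$, put
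$p_A=g\,A\,(\kw{sig}\,Y)\,\kw{pack}$. We may take a proposition for $A$, since
$\Prop<:\Set_1$. Let
\[
W=(\kw{car}\,p_{\kw{True}}=\kw{car}\,p_{\kw{False}}).
\]
There is a proof $e$ of $\kw{car}\,p_W=\kw{car}\,p_{\kw{False}}$. If $W$ holds, then
$W=\kw{True}$ and the goal becomes $W$. Otherwise $W=\kw{False}$ and the goal holds by
reflexivity. Define
\[
t\,Y\,g=\kw{obs}\,p_{\kw{False}}\,(\kw{cast}\,e\,(\kw{pt}\,p_W)).
\]

Let $\Omega:\Set_1$ have one constructor of type $\Prop\to\Omega$. Strong elimination
inverts it, so we treat its elements as propositions. Write $|A|$ for
$\exists x:A.\,\kw{True}$. Take $Y=Y'=\Omega$, related by logical equivalence, and
\[
g\,A\,K\,k=k\;\Omega\;|A|\;(\lambda Q.\,Q\to|A|),\qquad
g'\,A\,K\,k=k\;\Omega\;\kw{True}\;(\lambda Q.\,\kw{True}).
\]
These are related. Indeed, given $A,A'$ and related $k,k'$, use
$Z_R\,Q\,Q'=(Q\to|A|)$. It relates $|A|$ to $\kw{True}$, and it implies
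$(Q\to|A|)\leftrightarrow\kw{True}$.

Now $t\,\Omega\,g'$ computes to $\kw{True}$. For $g$, both $W$ and the type of $e$ compute
to $\Omega=\Omega$. So $W$ holds, and $\kw{cast}\,e$ is the identity by proof irrelevance.
Hence $t\,\Omega\,g$ equals $|W|\to|\kw{False}|$, which is false. The statement for \cic{}
follows by the embedding of \cicr{} into \cic~\cite{KL}.
\end{proof}

In the next statement $\rel\cdot$ is the translation of~\cite{KL}, which covers higher
kinds. The proof does not depend on which relations $F_R$ are allowed.

\begin{thm}[Higher kinds]\label{thm:kinds}
In \cicr{} with $\vdash_*$ and excluded middle, and likewise in \cic{} with excluded middle,
there is a closed term $t$ of type
\[
T=\forall K:\Set_0.\,\Bigl(\forall F:\Set_0\to\Set_0.\;F\,\kw{unit}\to
\bigl(\forall X:\Set_0.\,((F\,X\to\kw{empty})\to\kw{empty})\to X\bigr)\to K\Bigr)\to K
\]
such that $\neg\rel T\,t\,t$ is provable.
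\end{thm}

\begin{proof}
Let $E\,X:\Set_0$ have one constructor $\kw{up}:(\kw{unit}=X)\to E\,X$. From
$(E\,X\to\kw{empty})\to\kw{empty}$, excluded middle proves $\kw{unit}=X$, and casting
$\kw{tt}$ gives an element of $X$. Call this function $s_0$, and put
$t\,K\,k=k\,E\,(\kw{up}\,\kw{refl})\,s_0$.

No two triples $(F,x,s)$ and $(F',x',s')$ of arguments for $k$ are related. To see this,
take $X=X'=\kw{unit}$ with the empty relation. The functions $\lambda q.\,q\,x$ and
$\lambda q'.\,q'\,x'$ are related vacuously, because $F\,\kw{unit}\to\kw{empty}$ has no
inhabitant. So $s$ and $s'$ would return elements in the empty relation.

Now take $K=K'=\kw{unit}$ with the empty relation. The constant function $k$ is vacuously
related to itself, so $\rel T\,t\,t$ implies $\kw{False}$.
\end{proof}

\section{Applications}\label{sec:applications}

Under (IE), free theorems~\cite{Wadler} at Reynolds types apply to variables, and to
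functions obtained by choice. For instance, the usual argument shows that \emph{every}
$f:\forall X:\Set_0.\,(X\to X)\to X\to X$ is a Church numeral.

Combining parametricity with choice also gives classifications. We illustrate this on the
example that Keller and Lasson draw from Garillot's thesis~\cite{Garillot}. Let
$\kw{grp}\,\alpha$ be the type of group structures on $\alpha$. Let $\kw{fingrp}\,H$ be the
type of lists, with repetitions allowed, that enumerate a subgroup of $H$. An
\emph{operator} is an inhabitant of the Reynolds type
\[
\forall\alpha:\Set_0.\,\forall H:\kw{grp}\,\alpha.\;\kw{fingrp}\,H\to\kw{fingrp}\,H.
\]
It is \emph{extensional} if the subgroup it returns depends only on the subgroup it
receives, and not on the enumeration.

A \emph{formation} is a nonempty class $\mathfrak F$ of finite groups, closed under
homomorphic images, such that $G/M,G/N\in\mathfrak F$ implies
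$G/(M\cap N)\in\mathfrak F$. The \emph{residual} $G^{\mathfrak F}$ is the least normal
subgroup of $G$ with quotient in $\mathfrak F$. It satisfies
$\phi(G^{\mathfrak F})=\phi(G)^{\mathfrak F}$ for every homomorphism
$\phi$~\cite[Ch.~II, \S2]{DH}.

\begin{thm}[Operators on finite groups]
The theory $\cicp+\Cl+\mathrm{IE}$ proves that each extensional operator computes the
residual of a unique formation, and that every formation arises in this way.
\end{thm}

\begin{proof}
Let $Z$ be extensional. Applying (IE) to the graph of a homomorphism $\phi$ gives
$Z(\kw{map}\,\phi\,l)=\kw{map}\,\phi\,(Z\,l)$, as in~\cite{KL}. For a finite group $G$, let
$z(G)$ be the subgroup returned when $H=G$ and $l$ enumerates $G$. Taking inclusions for
$\phi$ shows that $Z$ returns $z(G)$ in every ambient group. Taking surjections gives
$\phi(z(G))=z(\phi(G))$. So $z(G)$ is normal, and $z(G/N)=1$ if and only if
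$z(G)\subseteq N$. The groups with $z(G)=1$ therefore make up a formation with residual
$z$. A formation is determined by its residual.

Conversely, let $\mathfrak F$ be a formation. Let $U_n$ be the quotient of the free group on
$n$ generators by the intersection of the kernels of its homomorphisms to groups of order
at most $n$. There are finitely many such kernels, so $U_n$ is finite. By choice over
$\kw{nat}$, pick for each $n$ a list of words enumerating $U_n^{\mathfrak F}$. On a list of
length $n$, let $Z$ evaluate these words at the entries. If the list enumerates $G$, then
$|G|\le n$, so evaluation is a surjection $U_n\to G$. It maps $U_n^{\mathfrak F}$ onto
$G^{\mathfrak F}$.
\end{proof}

The derived subgroup and the nilpotent residual are thus operators. The center and the
normalizer, suggested as examples in~\cite{KL}, need more than the group operations. The
center is not preserved by the surjection $S_3\to\mathbb Z/2$, and the normalizer of $G$ need
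not lie in $G$. Extensionality is also needed for the result to be a characteristic subgroup,
since an operator can return the cyclic group generated by the head of the list.

\section{Conclusion}

In the refined calculus, parametricity at all Reynolds types can be assumed together with
classical logic and choice over informative types. The restriction on strong elimination,
which entered~\cite{KL} as a need of the proof, cannot be removed from this statement: without
it the axioms are contradictory. Our theorem justifies postulating free theorems. It does not
derive them from \Cl{} alone. We have not treated mutual, nested or coinductive definitions,
non-uniform parameters, or families whose index type is larger than their fibers. We also leave
open how much parametricity over $\Type$ is classically consistent at types of lower rank than
that of Theorem~\ref{thm:strong}.

\end{document}
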